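# Smooth Schrödinger Bridges from Gaussian Snapshots: Minimax Rates and Phantom Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth Schrödinger bridges infer trajectories from snapshots using a smooth Gaussian prior. We ask how many samples they need. We consider a fixed Matérn prior of order $m\ge2$ and $K+1$ equally spaced centered Gaussian snapshots, each observed through $n$ independent samples. In dimension $d\ge2$, we find the minimax rate for the cross-covariances of the bridge, over marginals that lie within a small multiple of the prior's one-step prediction error of a Gaussian law of bounded relative entropy. Over this class, consistent estimation is possible if and only if $n\gg K^{2m-3/2}$. In dimension one, for data drawn from the prior itself and $n$ at least a power of $K$, the bridge through the fitted Gaussians is consistent when $n\gg K^{2m-2}$ and inconsistent when $n\ll K^{2m-2}$. In the latter regime it oscillates with a deterministic period, which we compute. For the Matérn-3/2 prior, the period is about $2.53\sqrt n$ snapshots.

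## 1 Introduction

Trajectory inference seeks to recover the motion of a population from its distributions $\mu_0,\dots,\mu_K$ at times $t_0<\dots<t_K$. The Schrödinger bridge (SB) does so by solving
$$\min_P\ \mathrm D(P|R)\quad\text{s.t.}\quad P_k=\mu_k\ \ \forall k\in[K],\tag{1}$$
where $R$ is a reference process. (Notation is collected in Appendix A.) Hong, Shi and Niles-Weed [1] proposed taking $R$ to be a smooth Gaussian process, such as a Matérn process, and developed a message passing algorithm designed to scale to large $K$.

In practice each $\mu_k$ is known only through $n$ samples, while (1) enforces the marginals exactly. The treatment of noise is left open in [1]. One might hope that errors of size $n^{-1/2}$ in the marginals cause comparable errors in the trajectories. We show that a smooth prior instead amplifies them by a power of $K$, and that the power grows with the smoothness. This limits how far the method can be pushed in $K$ and in smoothness, however accurately (1) is solved.

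**Our contributions.** We use a fixed Matérn prior of order $m\ge2$, times $t_k=k/K$, and centered Gaussian marginals.

- For $d\ge2$, we show that the minimax error for the cross-covariances of the bridge, over the class of Definition 3.1, has order
$$\min\Big\{1,\ \frac{K^{2m-3/2}}n+\frac{K^{m-1}}{\sqrt n}\Big\}.$$
The lower bound holds for every estimator. For the two Matérn priors in the experiments of [1], consistency over this class requires $n\gg K^{5/2}$ and $n\gg K^{9/2}$, respectively.
- For $d=1$ and data drawn from the prior, we show that the bridge through the fitted Gaussians develops *phantom cycles* when $K^\gamma\le n\ll K^{2m-2}$, for any fixed $\gamma>0$. Its rescaled, time-averaged autocovariance converges to a pure cosine. The exponent $2m-2$ is sharp, and the Markov prior ($m=1$) has no such threshold.

## 2 Prior work

The smooth SB [1] extends the momentum bridge [2], whose zero-noise limits are the measure-valued splines of [3, 4]. For recent algorithms in phase space, see [5]. Gaussian splines reduce to a semidefinite program [3], and need not be induced by maps even in one dimension [6]. These works do not give sample size requirements as $K$ grows.

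For two marginals and fixed regularization, entropic transport costs can be estimated at parametric rates [7], and Gaussian bridges built from sample moments are analyzed in [8]. For many marginals and a Brownian prior, Lavenant et al. [9] prove consistency of a penalized estimator.

The closest result we know is due to Yao, Kim and Schiebinger [10]. They obtain stability bounds for the Brownian SB on the torus that are asymptotically independent of $K$, assuming that one curve of marginals is smooth and the other has bounded discrete kinetic energy. Their argument uses the Markov decomposition into two-marginal problems, which smooth priors lack. Minimax bounds for a different target, velocity fields of prescribed smoothness, appear in [11]. We are not aware of an earlier minimax bound for smooth SBs with growing $K$.

It is well known that symmetric snapshots cannot reveal a rotation [12]. Our lower bound also involves rotation, but our target is identifiable, since (1) determines it from the marginals.

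We borrow several tools. The random-sign construction is standard for quadratic functionals [13, 14]. Lemma 4.3 rests on Csiszár's Pythagorean identity [15]. Lemma 3.2 combines cardinal splines [16], the structure of finely sampled autoregressions [17], and the decay of inverses of band matrices [18]. For $m=2$, the limiting energy in Section 6 is the quadratic part of the Swift–Hohenberg functional [19].

## 3 Background

### 3.1 The prior and the sampling model

Let $h=1/K$ and $t_k=kh$. The prior has $d$ independent coordinates, each a stationary solution of
$$(d/dt+\lambda)^m\omega=\sigma\dot W .$$
Here $\lambda>0$ is fixed and $\sigma$ is chosen to give unit variance. This is the Matérn process of smoothness $m-\frac12$. Its covariance function $\kappa$ is positive and strictly decreasing on $[0,\infty)$. Except in Proposition 6.2, we assume $m\ge2$, so that $\kappa$ is $C^1$.

By [1, Lemma 3.1], it suffices to solve (1) at the observation times. We therefore identify $R$ with $N(0,\Sigma)$, where $\Sigma_{ij}=\kappa(t_i-t_j)$ acts on each coordinate. We write
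$$s=\sigma h^{m-1/2},\qquad L=s^2\Sigma^{-1}.$$
The number $s$ is the order of the error made in predicting one step of the prior from its past.

**Definition 3.1.** The class $\mathcal M(H,a)$ consists of the sequences $\mu_k=(I+\delta_k)_\#Q_k$, where $Q$ is a centered Gaussian law with $\mathrm D(Q|R)\le H$ and the $\delta_k$ are symmetric matrices with $|\delta_k|\le as$.

Thus the marginals may be as rough in time as a sample path of the prior. Our target is
$$V_{jk}(\mu)=\mathbb E[X_jX_k^\top],\qquad X\sim\text{the solution of (1)}.$$
The solution is centered Gaussian, so these matrices determine it.

We observe $n$ samples from each $\mu_k$, all independent. The *Gaussian plug-in estimator* is $V(\hat\mu)$, where $\hat\mu_k$ is the centered Gaussian with the empirical second moments of snapshot $k$.

### 3.2 The precision matrix

Define
$$f(\xi)=\Big(\sum_{j\in\mathbb Z}(\xi+2\pi j)^{-2m}\Big)^{-1}=\sum_{r\in\mathbb Z}\ell_re^{\mathrm ir\xi},\qquad \hat G(\xi)=\frac{|e^{\mathrm i\xi}-1|^{2m}}{f(\xi)} .$$
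The trigonometric polynomial $\hat G$ is the symbol of the Gram matrix of the cardinal B-splines of order $m$ [16]. It satisfies $0<c\le\hat G\le1=\hat G(0)$. Let $G$ be its Toeplitz matrix on $\{0,\dots,K-m\}$.

Since $f$ vanishes to order $2m$ at zero, $\sum_r\ell_rr^p=0$ for $0\le p<2m$. Since $1/f$ is strictly convex on $(0,2\pi)$ and symmetric about $\pi$, the function $f$ increases on $[0,\pi]$. Hence $\ell_1<0$.

The next lemma compares $L$ with the kernel $\ell$, including near the endpoints. We set $L_{ij}=0$ for $j\notin[K]$.

**Lemma 3.2.** There is $\rho<1$ such that, with $\beta_i=\rho^{\min(i,K-i)}$, the following hold uniformly as $K\to\infty$.

(a) For $i\in[K]$ and $j\in\mathbb Z$,
$$|L_{ij}|+|\ell_{j-i}|\le C\rho^{|i-j|},\qquad |L_{ij}-\ell_{j-i}|\le(o(1)+C\beta_i)\rho^{|i-j|}.$$

(b) For $0\le p\le2m$, the moments $M_p(i)=\sum_jL_{ij}(j-i)^p$ satisfy
$$|M_p(i)|\le C\big(h^{2m-p}+\beta_ih^{(m-p)_+}\big).$$

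(c) Let $y_0,\dots,y_K$ lie in a Euclidean space. With $w=\nabla^my$ and $A=\sum_{p<m}h^{m-p}\|\nabla^py\|$,
$$\big|y^\top Ly-w^\top G^{-1}w\big|\le C\Big(h\|w\|^2+A\|w\|+A^2+h\sum_{p<m}h^{2(m-1-p)}|\nabla^py_0|^2\Big).$$

## 4 Moving the Noise into the Prior

Both of our theorems come from rewriting a perturbation of the marginals as a perturbation of the prior. Fix a nondegenerate centered Gaussian law $Q$. For a quadratic form $q$, let $P^q$ minimize
$$\mathrm D(P|R)+\tfrac12\mathbb E_Pq$$
over couplings of $Q_0,\dots,Q_K$. Write $\Delta_{ij}=y_j-y_i$ and $[\delta,\delta']=\delta\delta'-\delta'\delta$, and define
$$\Gamma_i=\sum_jL_{ij}\Delta_{ij}\Delta_{ij}^\top,\qquad b_{ij}(\delta,\delta')=\tfrac12L_{ij}\big(y_i^\top[\delta,\delta']\Delta_{ij}-\Delta_{ij}^\top\delta\delta'\Delta_{ij}\big).$$

**Lemma 4.1.** Let the matrices $I+\delta_k$ be symmetric and positive definite. The bridge with marginals $(I+\delta_k)_\#Q_k$ is the law of $((I+\delta_k)Y_k)_k$, where $Y\sim P^{q_\delta}$ and
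$$q_\delta=\underbrace{-s^{-2}\sum_i\operatorname{tr}(\delta_i\Gamma_i)}_{q^{(1)}}+\underbrace{s^{-2}\sum_{i\ne j}b_{ij}(\delta_i,\delta_j)}_{q^{(2)}} .$$

The commutator in $b_{ij}$ favors one direction of rotation. It is absent when $d=1$, which explains the two different thresholds. We measure these terms in the norm $\|\cdot\|_R$ of $L^2(R)$.

**Lemma 4.2.** We have
$$\sum_i\|\Gamma_i\|_R\le Cs,\qquad\sum_i\|\Gamma_i\|_R^2\le Ch^{2m},\qquad\|b_{ij}(\delta,\delta')\|_R\le Ch\,\rho^{|i-j|}|\delta||\delta'|.$$
When $d=1$, the factor $h$ in the last bound improves to $h^2$.

For centered Gaussians $P,P'$ with covariances $S,S'$, put $U(P,P')=\|S'^{-1/2}SS'^{-1/2}-I\|_{\rm HS}$.

**Lemma 4.3.** If $q(y)=y^\top By$ with $B$ symmetric, then $P^q$ is centered Gaussian with precision $\Sigma^{-1}+B+D$, for a symmetric block diagonal matrix $D$. Suppose that $\mathrm D(Q|R)\le H$ and $\|q\|_R\le\frac14$. Then, for constants depending only on $H$,
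$$U(P^{q'},P^q)\le C\|q'-q\|_R\qquad\text{whenever }\|q'-q\|_R\le c.$$

## 5 Minimax Rates

Set
$$\varepsilon_{n,K}=\frac{K^{m-1}}{\sqrt n}+\mathbf 1_{d\ge2}\,\frac{K^{2m-3/2}}n .$$

**Theorem 5.1.** Fix $m\ge2$, $d\ge1$, $\lambda>0$, $H\ge0$ and a sufficiently small $a>0$. There are $c,C,K_0>0$ such that the following hold for $K\ge K_0$.

(1) If $n\ge d$, then for all $\mu\in\mathcal M(H,a)$ and $t\in(0,1]$,
$$\mathbb P_\mu\Big(\max_{j,k}|V_{jk}(\hat\mu)-V_{jk}(\mu)|>t\Big)\le C\varepsilon_{n,K}/t .$$

(2) If $d\ge2$ and $n\ge1$, then every estimator $\hat V$ satisfies
$$\sup_{\mu\in\mathcal M(H,a)}\mathbb P_\mu\Big(|\hat V-V_{0K}(\mu)|\ge c\min(1,\varepsilon_{n,K})\Big)\ge\tfrac13 .$$

Part (2) covers the bridge through the empirical measures used in [1], as well as any version with softened constraints or presmoothed marginals.

The hard instances are easy to describe. We group the snapshots in pairs. We stretch the first member of each pair by an amount $\eta$ along one axis, and the second along an axis rotated by $45^\circ$. The bridge responds by rotating at a rate of order $\eta^2/s^2$. Reversing both stretches in a pair preserves their commutator, so random signs leave the rotation essentially unchanged. They also make the stretches undetectable unless $n\eta^2\sqrt K\gtrsim1$. Taking $\eta\asymp s$ gives the threshold $K^{2m-3/2}$.

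## 6 Phantom Cycles

Theorem 5.1(2) is a worst-case statement. We now take $d=1$ and a perfectly specified prior: $\mu_k=N(0,1)$, so that the true bridge is $R$. By Theorem 5.1(1), the Gaussian plug-in estimator is consistent when $n\gg K^{2m-2}$. To describe it below that threshold, define
$$\mathcal I_m=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{f'(\xi)^2}{f(\xi)}\,d\xi,\qquad\theta=\Big(\frac{\mathcal I_m}{2mn}\Big)^{1/(2m-2)} .$$

**Theorem 6.1.** Let $d=1$, $m\ge2$ and $\mu_k=N(0,1)$. Suppose that $K\to\infty$ and $K^\gamma\le n=o(K^{2m-2})$ for some fixed $\gamma>0$. Then for every $t\ge0$, with $r=\lfloor t/\theta\rfloor$,
$$\frac1K\sum_{k=0}^{K-r}V_{k,k+r}(\hat\mu)\longrightarrow\cos t\qquad\text{in probability}.$$

The lag $rh$ tends to zero, so the true covariance $\kappa(rh)$ tends to one. At $t=\pi$, the estimated covariance tends on average to $-1$. A typical inferred particle therefore travels from $x$ to $-x$ during a time in which the true particles barely move.

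For $m=2$ we have $f=12(1-\cos\xi)^2/(2+\cos\xi)$. With $x=2+\cos\xi$,
$$f'^2/f=12\,(-x-2+12x^{-1}+18x^{-2}-27x^{-3}).$$
The averages of $x,x^{-1},x^{-2},x^{-3}$ are $2$, $1/\sqrt3$, $2/(3\sqrt3)$ and $1/(2\sqrt3)$. Thus $\mathcal I_2=42\sqrt3-48$, and the period is $2\pi/\theta\approx2.53\sqrt n$ snapshots.

The mechanism is as follows. A particle at rest must absorb each fluctuation of the estimated standard deviation directly. An oscillating particle can absorb part of it by advancing or delaying its phase. At frequency $\xi$, oscillation costs $\xi^{2m}$ per snapshot, while the best phase adjustment saves $\mathcal I_m\xi^2/(2n)$. The difference is minimized at $\xi=\theta$.

The Markov prior behaves differently on the same data.

**Proposition 6.2.** Let $d=1$, $m=1$, $\mu_k=N(0,1)$ and $n\ge3$. For the Gaussian plug-in bridge, the largest error among the correlations of $(X_j,X_k)$ has expectation at most $C/\sqrt n$, uniformly in $K$.

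## 7 Discussions and Future Directions

In the settings studied here, each additional derivative in the prior multiplies the required sample size by $K^2$. Periodic motion in a fitted smooth bridge can also be a product of sampling noise alone.

Our results have two main limitations. First, Theorem 5.1(2) uses marginals as rough in time as the prior's paths. It makes no claim for $a=0$, where pooling neighboring snapshots may help. Second, Theorem 6.1 concerns fitted Gaussians. We have not determined the behavior of the bridge through the raw empirical measures when the data come from the prior. The minimax rate for $d=1$, and for non-Gaussian marginals, also remains open.

## A List of notation

- $[K]=\{0,\dots,K\}$. $\mathrm D$ is the Kullback–Leibler divergence, and $P_k$ is the $k$th marginal of $P$.
- $|\cdot|$ is the Euclidean or operator norm, $\|\cdot\|$ is the $\ell^2$ norm of a sequence, and $\|x\|_{G^{-1}}^2=x^\top G^{-1}x$.
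- $\nabla y_k=y_{k+1}-y_k$ and $\nabla_ry_k=y_{k+r}-y_k$.
- $*$ is convolution on $\mathbb Z$, and $\hat\varphi(\xi)=\sum_r\varphi_re^{\mathrm ir\xi}$.
- Scalar quadratic forms act on vector-valued sequences by summing over coordinates.
- Constants $c,C$ never depend on $n$ or $K$. We enlarge $\rho<1$ finitely many times to absorb polynomial factors.

## B Additional results and omitted proofs

### B.1 Proof of Lemma 3.2

We use the following theorem [18]. A finite or bi-infinite symmetric matrix of bounded bandwidth, with spectrum in $[c,C]$ for some $c>0$, has an inverse whose entries are at most $C'\rho^{|i-j|}$ in absolute value. Here $C'$ and $\rho<1$ depend only on the bandwidth, $c$ and $C$.

Let $X_k=\omega(t_k)$ be one coordinate of the prior, and put $\Phi=(\nabla+1-e^{-\lambda h})^m$. Let $N_m$ be the cardinal B-spline on $[0,m]$. The $m$th derivative of $e^{\lambda t}\omega(t)$ is $\sigma e^{\lambda t}\dot W$, so
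$$(\Phi X)_k=\sigma h^{m-1}\int N_m(t/h-k)\,e^{-\lambda(t_{k+m}-t)}\,dW_t,\qquad0\le k\le K-m.$$
Thus $\Phi X/s$ has a banded Toeplitz covariance $G_h=G+O(h)$.

Let $Jx=(h^{-p}\nabla^px_0)_{p<m}$. The vector $JX$ is within $O(h^{1/2})$ in $L^2$ of $(\omega(0),\dots,\omega^{(m-1)}(0))$, which is nondegenerate and independent of $\Phi X$. Hence $C_0=\operatorname{Cov}(JX,\Phi X/s)$ has entries $O(h^{1/2})$. It vanishes beyond its first $m-1$ columns, and the conditional covariance $C_1$ of $JX$ given $\Phi X$ is uniformly nondegenerate.

The map $x\mapsto(Jx,\Phi x)$ is a bijection, so Gaussian conditioning gives
$$L=\Phi^\top G_h^{-1}\Phi+\Psi^\top C_1^{-1}\Psi,\qquad\Psi=sJ-C_0G_h^{-1}\Phi .\tag{2}$$
By the decay theorem,
$$|\Psi x|\le Ch^{1/2}\Big(\sum_{p<m}h^{m-1-p}|\nabla^px_0|+\sum_l\rho^l|(\Phi x)_l|\Big).\tag{3}$$
Since $\|\Phi y-w\|\le CA$, part (c) follows.

Let $\mathbf G_h$ be the bi-infinite version of $G_h$, and let $\mathsf R$ denote restriction to $\{0,\dots,K-m\}$. Then
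$$G_h^{-1}\mathsf R-\mathsf R\mathbf G_h^{-1}=G_h^{-1}(\mathsf R\mathbf G_h-G_h\mathsf R)\mathbf G_h^{-1}.$$
The middle factor has boundedly many nonzero entries, all near the endpoints. Therefore the $(i,l)$ entry of $\Phi^\top G_h^{-1}\mathsf R$ differs from its bi-infinite counterpart by at most $C\beta_i\rho^{|i-l|}$.

The bi-infinite kernel $\Phi^\top\mathbf G_h^{-1}\Phi$ decays exponentially, uniformly in $h$, and its symbol converges uniformly to $f$. By (3), the last term of (2) has entries $O(h\rho^{i+j})$. This proves (a).

For (b), take $g_j=(j-i)^p$. Since $\Phi=(\nabla+O(h))^m$, the sequences $\Phi g$ and $\Phi^\top\Phi g$ on $\mathbb Z$ are polynomials in $j-i$ with coefficients $O(h^{(m-p)_+})$ and $O(h^{2m-p})$, respectively. Convolutions commute, so the bi-infinite kernel contributes $O(h^{2m-p})$ to $(Lg)_i$. The boundary correction contributes $O(\beta_ih^{(m-p)_+})$. By (3), the last term of (2) contributes at most $C\rho^i(1+i)^ph^{1+(m-1-p)_+}$. ∎

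### B.2 Proofs for Section 4

*Proof of Lemma 4.1.* Put $A_k=I+\delta_k$ and $X_k=A_kY_k$. Up to a constant, the relative entropy of $X$ exceeds that of $Y$ by
$$\frac1{2s^2}\,\mathbb E\sum_{i,j}L_{ij}Y_i^\top(A_iA_j-I)Y_j .$$
The antisymmetric part of $A_iA_j-I$ is $\frac12[\delta_i,\delta_j]$, and $y_i^\top[\delta_i,\delta_j]y_j=y_i^\top[\delta_i,\delta_j]\Delta_{ij}$. For the symmetric part $N$, use
$$2y_i^\top Ny_j=y_i^\top Ny_i+y_j^\top Ny_j-\Delta_{ij}^\top N\Delta_{ij}.$$
The marginals fix the expectations of the first two terms. The remaining terms sum to $\frac12\mathbb Eq_\delta$. ∎

*Proof of Lemma 4.2.* Extend $y$ to $\mathbb Z$ so that $w=\nabla^my$ vanishes outside $\{0,\dots,K-m\}$. Newton's interpolation formula gives
$$\Delta_{ij}=\sum_{p=1}^{m-1}c_{ip}(j-i)^p+r_{ij},\qquad r_{ij}=\sum_l\Theta(j-i,l-i)\,w_l .\tag{4}$$
Here $c_{ip}$ is a fixed linear combination of $\nabla^py_i,\dots,\nabla^{m-1}y_i$. The kernel satisfies $|\Theta(k,l)|\le C(1+|k|)^{m-1}$ and vanishes for $|l|>|k|$.

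The spectral density of the prior is proportional to $(\lambda^2+\xi^2)^{-m}$. Hence the $L^4(R)$ norms of $c_{ip}$ and $w_l$ are $O(h^p)$ and $O(h^{m-1/2})$. Insert (4) into $\Gamma_i$. By Lemma 3.2(b), the purely polynomial terms have norm $O(h^{2m}+\beta_ih^m)$. Every other term contains a remainder, and together they have norm $O(h\cdot h^{m-1/2})$. Thus
$$\|\Gamma_i\|_R\le C(h^{m+1/2}+\beta_ih^m),$$
which gives the first two bounds. The bounds on $b_{ij}$ follow from $\|\Delta_{ij}\|_{L^4(R)}\le Ch|i-j|$. ∎

*Proof of Lemma 4.3.* Gaussians maximize entropy for a given covariance. We therefore minimize the strictly convex function $\operatorname{tr}((\Sigma^{-1}+B)S)-\log\det S$ with the diagonal blocks of $S$ fixed. The minimizer is positive definite, and the Lagrange condition gives the stated precision. Consequently the objective at any coupling $P$ exceeds its minimum by exactly $\mathrm D(P|P^q)$.

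Let $\psi(x)=x-1-\log x$, so that $\psi(x)\ge(x-1)^2/(2\max(1,x))$. For centered Gaussians, with $U=U(P,P')$, this bound and Cauchy–Schwarz give
$$\frac{U^2}{1+U}\le4\mathrm D(P|P'),\qquad|\mathbb E_Pq-\mathbb E_{P'}q|\le U\,\big(1+U(P',R)\big)\,\|q\|_R .\tag{5}$$
In particular, $U(Q,R)\le C$. Compare $P^q$ with $Q$ and write $U_0=U(P^q,R)$. We obtain
$$U_0^2/(1+U_0)\le4H+\tfrac12\big(U_0+U(Q,R)\big),$$
so $U_0\le C$. Finally, optimality of $P^{q'}$ gives
$$\mathrm D(P^{q'}|P^q)\le\tfrac12(\mathbb E_{P^q}-\mathbb E_{P^{q'}})(q'-q).$$
By (5), $U_1=U(P^{q'},P^q)$ satisfies $U_1/(1+U_1)\le2(1+U_0)\|q'-q\|_R$. ∎

### B.3 Proof of Theorem 5.1

**Upper bound.** We may assume $\varepsilon_{n,K}\le1$, so that $n\ge K^{2m-2}\ge K^{m-1/2}$. Write $\mu_k=(I+\delta_k)_\#Q_k$. By Lemma 4.2, $\|q_\delta\|_R\le C(a+a^2)\le\frac14$ for small $a$.

Since $\mathrm D(Q_k|R_k)\le H$, the covariance $S_k$ of $Q_k$ has spectrum in $[c,C]$. If $\hat\Sigma_k$ is the covariance of $\hat\mu_k$, then $\hat\mu_k=(I+\hat\delta_k)_\#Q_k$, where
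$$I+\hat\delta_k=S_k^{-1/2}\big(S_k^{1/2}\hat\Sigma_kS_k^{1/2}\big)^{1/2}S_k^{-1/2}.$$
This function of $\hat\Sigma_k$ is smooth near the true covariance, where it equals $I+\delta_k$, and it has sublinear growth. Taylor's formula gives $\hat\delta_k=\delta_k+\bar\zeta_k+\zeta_k$. Here $\bar\zeta_k$ is deterministic with $|\bar\zeta_k|\le C/n\le Cs$, and the $\zeta_k$ are independent and centered with $\mathbb E|\zeta_k|^2\le C/n$.

Expand $q_{\hat\delta}-q_\delta$. Terms involving different sets of the $\zeta_k$ are orthogonal. Lemma 4.2 therefore bounds the root mean square of $\|\cdot\|_R$ as follows, up to constants.

| Terms | Bound |
|---|---|
| deterministic | $s^{-1}/n\asymp K^{m-1/2}/n$ |
| linear in $\zeta$, from $q^{(1)}$ | $s^{-2}h^m/\sqrt n\asymp K^{m-1}/\sqrt n$ |
| linear in $\zeta$, from $q^{(2)}$ | $s^{-1}h\sqrt{K/n}\asymp K^{m-1}/\sqrt n$ |
| quadratic in $\zeta$, $d\ge2$ | $s^{-2}h\sqrt K/n\asymp K^{2m-3/2}/n$ |
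| quadratic in $\zeta$, $d=1$ | $s^{-2}h^2\sqrt K/n\asymp K^{2m-5/2}/n$ |

Each bound is $O(\varepsilon_{n,K})$. Also $\mathbb E\max_k|\hat\delta_k-\delta_k|\le C\sqrt{K/n}$. Thus
$$\Xi=\|q_{\hat\delta}-q_\delta\|_R+\max_k|\hat\delta_k-\delta_k|$$
has mean $O(\varepsilon_{n,K})$. When $\Xi\le c$, Lemmas 4.1 and 4.3 bound the error in every $V_{jk}$ by $C\Xi$. Markov's inequality proves (1).

**The hard instances.** Take $Q=R$ and perturb only the first two coordinates. For independent uniform signs $\chi_l$, $1\le l<K/2$, set
$$\delta_{2l-1}=\eta\chi_l\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\delta_{2l}=\eta\chi_l\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
All other $\delta_k$, including $\delta_0$ and $\delta_K$, are zero. Put $\tau=\eta^2/s^2$ and $\mathcal A(\mu)=(V_{0K})_{12}-(V_{0K})_{21}$. This vanishes when $\eta=0$. We claim that there are $c_1>0$ and $\tau_0\in(0,a^2]$ such that, for large $K$ and all $\tau\le\tau_0$,
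$$\mathbb P_\chi(\mathcal A\ge c_1\tau)\ge0.98 .\tag{6}$$

By Lemma 4.2 and orthogonality of the signs, $\|q_\delta\|_R^2\le C(\tau h+\tau^2)$ with probability at least $0.99$. Let $S$ be the covariance of $P^{q_\delta}$, and put $M=\Sigma^{-1/2}S\Sigma^{-1/2}$. Since $P^0=R$, Lemma 4.3 gives $\|M-I\|_{\rm HS}\le C\|q_\delta\|_R$. It also gives
$$M-I=-\Sigma^{1/2}(B+D)\Sigma^{1/2}+(M-I)^2M^{-1}.$$
Write $x\wedge x'=x_1x_2'-x_2x_1'$. Testing this identity against $Y_0\wedge Y_K$, we obtain
$$\mathcal A=-\tfrac12\operatorname{Cov}_R\big(Y_0\wedge Y_K,\ q_\delta(Y)+Y^\top DY\big)+O(\|q_\delta\|_R^2).$$

By Wick's formula, $Y_0\wedge Y_K$ is uncorrelated under $R$ with $Y_k^\top NY_k$ and with $\Delta_{ij}^\top N\Delta_{ij}$, for any matrix $N$. Its covariance with $Y_i\wedge Y_j$ is $2W_{ij}$, where
$$W_{ij}=\kappa(t_i)\kappa(1-t_j)-\kappa(t_j)\kappa(1-t_i).$$
Only the commutators remain:
$$\mathcal A=-s^{-2}\sum_{i<j}L_{ij}[\delta_i,\delta_j]_{12}W_{ij}+O(\|q_\delta\|_R^2).$$

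Within each pair, $[\delta_{2l-1},\delta_{2l}]_{12}=2\eta^2$. By Lemma 3.2(a), these terms sum to
$$\tau\Big(|\ell_1|\int_0^1\big(-\kappa(t)\kappa'(1-t)-\kappa'(t)\kappa(1-t)\big)\,dt+o(1)\Big),$$
and the integral is positive. The other terms are multiples of $\chi_l\chi_{l'}$ with $l\ne l'$. Since $|W_{ij}|\le Ch|i-j|$, their sum has mean zero and variance $O(\tau^2h)$. Chebyshev's inequality proves (6).

**The term $K^{2m-3/2}/n$.** Let $p_A$ be the density of $N(0,A)$. For commuting $A,A'$ close to $I$,
$$\int p_Ap_{A'}/p_I=\det\big(I-(A-I)(A'-I)\big)^{-1/2}.$$
For one sample from a perturbed snapshot, under signs $\chi_l$ and $\chi_l'$, this equals $\exp(4\eta^2\chi_l\chi_l'+O(\eta^4))$. Each pair supplies $2n$ samples. Hence the chi-square divergence of the sign mixture from the law with $\eta=0$ is at most
$$\big(\cosh(8n\eta^2)\,e^{Cn\eta^4}\big)^{K/2}-1\le e^{CKn^2\eta^4}-1 .$$

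Take $\eta^2=\min(\tau_0s^2,\ c/(n\sqrt K))$ with $c$ small, so that the total variation distance is at most $0.1$. Consider the event that an estimator misses $\mathcal A$ by at least $c_1\tau/2$. By (6), its probabilities under the null and under the mixture sum to at least $0.88$. Since $\tau\ge c\min(1,K^{2m-3/2}/n)$, this gives the first lower bound.

**The term $K^{m-1}/\sqrt n$.** Fix $\tau=\tau_0$ and signs for which $\mathcal A\ge c_1\tau_0$. Consider the perturbations $(j/N)\delta$ for $0\le j\le N$. Consecutive laws of the data have divergence at most $CnKs^2/N^2$. For $N=\lceil C's\sqrt{nK}\rceil$, they are within $0.1$ in total variation by Pinsker's inequality.

For some consecutive pair, $\mathcal A$ changes by at least $c_1\tau_0/N\ge c\min(1,K^{m-1}/\sqrt n)$. The same testing argument applies to this pair. The larger of the two lower bounds gives (2). ∎

### B.4 Proof of Theorem 6.1

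Write $\hat\mu_k=N(0,(1+\delta_k)^2)$ with $1+\delta_k>0$, and set $\delta_k=0$ outside $[K]$. Put
$$\Omega=K\theta\to\infty,\qquad Z=K\theta^{2m}.$$
Note that $n^{-1/2}\asymp\theta^{m-1}$ and $Z/s^2\asymp\Omega^{2m}$. We first analyze the problem without its entropy term, and restore that term in Step 6.

**Step 1: The noise.** Partition $[K]$ into blocks with lengths between $\theta^{-1/2}$ and $3\theta^{-1/2}$. Let $q^+=\frac12s^{-2}\sum_{i,j}|L_{ij}\delta_i\delta_j|\Delta_{ij}^2$, so that $|q^{(2)}|\le q^+$. The following inequalities hold with probability tending to one, and the limits hold in probability.

- (N1) $\max_k|\delta_k|\le\theta^{m-1.1}$.
- (N2) For each fixed $r$, the block averages of $2n\delta_i\delta_{i+r}$ converge to $\mathbf 1_{r=0}$, uniformly over blocks.
- (N3) $\sum_i\beta_i|\delta_i|\le\Omega^{1/4}\theta^{m-1}$.
- (N4) $\|q^{(1)}\|_R^2+\mathbb E_Rq^+=o(\Omega^{2m})$.

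Indeed, the $\sqrt n\delta_k$ are independent with all moments bounded, $\mathbb E\delta_k=O(1/n)$, and $2n\mathbb E\delta_k^2\to1$. Since $1/\theta$ is at least a power of $K$, moment bounds and a union bound give (N1) and (N2). For (N2), split each sum into $|r|+1$ sums of independent terms and apply Rosenthal's inequality.

Markov's inequality gives (N3). It also gives (N4), because Lemma 4.2 bounds the mean of the left side by
$$C\big(K^{2m-2}/n+K^{2m-1}/n^2\big)\le C\big(\Omega^{2m-2}+\Omega^{2m}/K\big).$$
By passing to almost surely convergent subsequences, we may treat $\delta$ as a deterministic array satisfying (N1)–(N4).

**Step 2: Basic estimates.** Call a Euclidean-valued sequence $y$ *admissible* if $|y_k|\le1$ on $[K]$. Extend it as in (4), and define
$$v=\nabla y,\qquad w=\nabla^my,\qquad u_i=\delta_iv_i,\qquad\mathcal E=\|w\|^2+Z,\qquad z=\mathcal E^{1/(2m-1)}.$$
Then $z\ge\Omega^{1/(2m-1)}\theta$. Norms of differences are taken over $[K]$. In Steps 2 and 3, all estimates are uniform over admissible sequences.

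On an interval of length $b\in[2m,K]$, subtract the Newton polynomial of $y$. Bound the remainder by Cauchy–Schwarz, and bound the polynomial by equivalence of norms. For $p<m$ this gives the standard inequalities
$$\|\nabla^py\|\le C\big(b^{-p}\sqrt K+b^{m-p}\|w\|\big),\qquad\max|\nabla^py|\le C\big(b^{-p}+b^{m-p-1/2}\|w\|\big).\tag{7}$$
Take $b\asymp1/\theta$ in the first and, when $z$ is small, $b\asymp1/z$ in the second. We obtain
$$\|\nabla^py\|\le C\theta^{p-m}\mathcal E^{1/2}\quad(p\le m),\qquad\max|\nabla^py|\le C\min(1,z)^p\quad(p<m).\tag{8}$$
By (N1), $\max|u_i|^2\le C\theta^{2m-2.2}z^2\le C\theta^{0.8}\mathcal E$.

The sequence $u$ is asymptotically uncorrelated. For each fixed $r$,
$$\sum_i\langle u_i,u_{i+r}\rangle=\mathbf 1_{r=0}\frac{\|v\|^2}{2n}+o(\mathcal E).\tag{9}$$
To see this, replace $v_i$ and $v_{i+r}$ by the value of $v$ at the start of the block containing $i$, and apply (N2). The replacement changes $v$ in $\ell^2$ by $O(\theta^{-1/2}\|\nabla^2y\|)$. By (8) and (N1), it changes the sum by $O(\theta^{0.3}\mathcal E)$.

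In particular, $\|u\|^2\le C\mathcal E$. By Cauchy–Schwarz, (9) may therefore be summed against any fixed summable kernel.

**Step 3: The effective energy.** Define $\mathcal Q(y)=y^\top Ly+s^2q_\delta(y)$.

**Lemma B.1.** There is a fixed, real, exponentially decaying kernel $\varphi$ with $\hat\varphi(0)=0$ such that
$$\mathcal Q(y)=\|w-\varphi*u\|_{G^{-1}}^2-m\theta^{2m-2}\|v\|^2+o(\mathcal E),\tag{10}$$
where the first norm is over $\{0,\dots,K-m\}$. Moreover, $\mathcal Q(y)\ge\frac14\|w\|^2-CZ$ for large $K$.

*Proof.* By Lemma 3.2(c) and (8),
$$y^\top Ly=w^\top G^{-1}w+O(\mathcal E/\Omega).$$

Next consider $s^2q^{(2)}=-\frac12\sum_{i,j}L_{ij}\delta_i\delta_j|\Delta_{ij}|^2$. Replacing $|\Delta_{ij}|^2$ by $(j-i)^2\langle v_i,v_j\rangle$ costs at most
$$C\max_i\delta_i^2\,\big(\|v\|+\|\nabla^2y\|\big)\|\nabla^2y\|=O(\theta^{0.8}\mathcal E).$$
Replacing $L_{ij}$ by $\ell_{j-i}$ then costs $o(\|u\|^2)+C\max|u_i|^2$. The resulting kernel $r^2\ell_r$ vanishes at $r=0$, so (9) gives $s^2q^{(2)}=o(\mathcal E)$.

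It remains to treat $s^2q^{(1)}=-\sum_i\delta_i\Gamma_i$. By (4),
$$\Gamma_i=\sum_{p,p'=1}^{m-1}\langle c_{ip},c_{ip'}\rangle M_{p+p'}(i)+\sum_jL_{ij}\big(2\langle\Delta_{ij},r_{ij}\rangle-|r_{ij}|^2\big).$$
By Lemma 3.2(b), (8) and (N3), the first sum contributes at most
$$C\max_i|\delta_i|\,\mathcal E+C\Omega^{1/4}\theta^{m-1}z^m .$$
This is $o(\mathcal E)$, since $\theta^{m-1}z^m=(\theta/z)^{m-1}\mathcal E\le\Omega^{-1/3}\mathcal E$.

In the second sum, drop $|r_{ij}|^2$ and replace $\Delta_{ij}$ by $(j-i)v_i$. The total error is at most
$$C\max_i|\delta_i|\,\big(\|\nabla^2y\|+\|w\|\big)\|w\|=O(\theta^{0.9}\mathcal E).$$
Replacing $L_{ij}$ by $\ell_{j-i}$, for all $j\in\mathbb Z$, costs $\big(o(\|u\|)+C\max|u_i|\big)\|w\|=o(\mathcal E)$. We conclude that
$$s^2q^{(1)}=-2\langle g*u,w\rangle+o(\mathcal E),\qquad g_l=\sum_kk\ell_k\Theta(k,l).$$

The kernel $g$ decays exponentially. To identify it, apply Newton's formula (4) to $y_k=e^{\mathrm ik\xi}$ on $\mathbb Z$ and use the vanishing moments of $\ell$. This gives
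$$\hat g(\xi)(e^{\mathrm i\xi}-1)^m=-\mathrm if'(\xi).$$
Hence $\hat g(0)=0$, because $m\ge2$, and $|\hat g|^2\hat G=f'^2/f$.

Put $\bar u=g*u$, restricted to $\{0,\dots,K-m\}$, and complete the square:
$$w^\top G^{-1}w-2\langle\bar u,w\rangle=\|w-G\bar u\|_{G^{-1}}^2-\bar u^\top G\bar u .$$
The restriction changes $g*u$ by $O(\max|u_i|)=o(\mathcal E^{1/2})$ in $\ell^2$. We may therefore replace $G\bar u$ by $\varphi*u$, where $\hat\varphi=\hat G\hat g$. By (9),
$$\bar u^\top G\bar u=\frac{\mathcal I_m}{2n}\|v\|^2+o(\mathcal E).$$
Since $\mathcal I_m/(2n)=m\theta^{2m-2}$, this proves (10).

Finally, $G^{-1}\succeq I$ and (9) give $\mathcal Q\ge\frac12\|w\|^2-C\theta^{2m-2}\|v\|^2-o(\mathcal E)$. Apply (7) with $b$ a sufficiently small multiple of $1/\theta$ to obtain the last claim. ∎

**Step 4: An oscillating competitor.** We construct sequences with $|y_k|=1$ and
$$\mathcal Q(y)\le-(m-1)Z+o(Z).\tag{11}$$
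Fix $\alpha\in(0,1)$. The range of $\nabla^m$ is dense in $\ell^2(\mathbb Z)$, so there is a real, finitely supported $\phi$ with $\|\nabla^m\phi-\varphi\|\le\alpha$. Identify $\mathbb R^2$ with $\mathbb C$, and set
$$y_k=\exp\big(\mathrm i\theta(k+(\phi*\delta)_k)\big).$$
By (N1), the phase correction is $O(\theta^{m-0.1})$. Expanding the exponential gives $v_k=\mathrm i\theta e^{\mathrm i\theta k}+O(\theta^{1.9})$. It also gives, uniformly in $k$,
$$w_k=(\mathrm i\theta)^me^{\mathrm i\theta k}+\mathrm i\theta e^{\mathrm i\theta k}(\nabla^m\phi*\delta)_k+o(\theta^m),$$
$$(\varphi*u)_k=\mathrm i\theta e^{\mathrm i\theta k}(\varphi*\delta)_k+o(\theta^m).$$

By (N2), we have $\mathcal E=O(Z)$ and $\theta^2\|(\nabla^m\phi-\varphi)*\delta\|^2\le(C\alpha^2+o(1))Z$, with $C$ independent of $\alpha$. Since $\hat G(0)=1$, the sequence $e^{\mathrm i\theta k}$ has squared $G^{-1}$-norm $(1+o(1))K$. Thus (10) gives
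$$\mathcal Q(y)\le(1-m+C\alpha+o(1))Z.$$
Letting $\alpha\to0$ slowly proves (11).

**Step 5: Every near-minimizer oscillates.**

**Lemma B.2.** Suppose that admissible sequences satisfy $\mathcal Q(y)\le-(m-1)Z+o(\mathcal E)$. Then for every $t\ge0$, with $r=\lfloor t/\theta\rfloor$,
$$\frac1K\sum_{k=0}^{K-r}\langle y_k,y_{k+r}\rangle\to\cos t .$$

*Proof.* Lemma B.1 gives $\mathcal E=O(Z)$. Let $\nu_K$ be the rescaled periodogram of $y\mathbf 1_{[K]}$. This is the symmetric positive measure on $[-\pi/\theta,\pi/\theta]$ with
$$\int\cos(j\theta\xi)\,d\nu_K=\frac1K\sum_{k=0}^{K-j}\langle y_k,y_{k+j}\rangle\qquad(j\ge0).$$

Fix $t>0$. For $1\le j\le r$ and fixed $p$,
$$K^{-1}\|\nabla_j^py\|^2=\int|e^{\mathrm ij\theta\xi}-1|^{2p}\,d\nu_K+O(t/\Omega),\tag{12}$$
where the norm is over $0\le k\le K-pj$. For $p=1$, the left side is at most $Ct^2$ by (8). Averaging over $j\le r$ gives $\nu_K(|\xi|>C/t)\le Ct^2+o(1)$. The measures are therefore tight. Let $\nu$ be a subsequential limit; its mass is at most one.

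Let $\Pi$ be the $m$th power of the moving average of length $r$. It is a contraction, and $\Pi w=r^{-m}\nabla_r^my$. Since $\hat\varphi(0)=0$ and $r\to\infty$, the symbol of $\Pi\varphi$ tends to zero uniformly. Hence $\|\Pi(\varphi*u)\|=o(\sqrt Z)$. By (12) and $G^{-1}\succeq I$,
$$\liminf Z^{-1}\|w-\varphi*u\|_{G^{-1}}^2\ge t^{-2m}\int|e^{\mathrm it\xi}-1|^{2m}\,d\nu .$$
Let $t\to0$. By Fatou's lemma, the left side is at least $\int\xi^{2m}d\nu$, which is therefore finite.

For the negative term in (10), we use
$$\|v\|\le r^{-1}\|\nabla_ry\|+r\|\nabla^2y\|+\sqrt r\max|v_k| .$$
By (8), the second term is at most $Ct\theta\sqrt K$. The third is $o(\theta\sqrt K)$, since $\max|v_k|\le C\Omega^{1/3}\theta$. Applying (12) and letting $t\to0$ gives
$$\limsup\frac{\|v\|^2}{K\theta^2}\le\int\xi^2\,d\nu .$$

Substitution in (10) yields $\int(\xi^{2m}-m\xi^2)\,d\nu\le-(m-1)$. The integrand is at least $-(m-1)$, with equality only at $\xi=\pm1$. Thus every subsequential limit $\nu$ is a probability measure on $\{\pm1\}$, and the lemma follows. ∎

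**Step 6: Restoring the entropy.** By Lemma 4.1, $V_{jk}(\hat\mu)=(1+\delta_j)(1+\delta_k)S_{jk}$, where $S$ minimizes
$$F(S)=2\mathrm D(N(0,S)|R)+\mathbb E_{N(0,S)}q_\delta$$
over covariance matrices with unit diagonal.

We first bound the minimum from above. Let $S_0$ be the covariance of the Matérn process with the same $\sigma$ and a fixed $\lambda'>\lambda$. Its variance is $v_0=(\lambda/\lambda')^{2m-1}$. In phase space, the two processes have the same noise, drifts that differ linearly in the noisy coordinate, and nondegenerate Gaussian initial laws. Girsanov's theorem and data processing therefore bound $\mathrm D(N(0,S_0)|R)$ uniformly in $K$. By (5) and (N4), $F(S_0)=o(\Omega^{2m})$.

Take $y$ from (11), and let $\operatorname{Gram}(y)$ be its Gram matrix. The matrix $S_0+(1-v_0)\operatorname{Gram}(y)$ is feasible, and its determinant is at least $\det S_0$. Its objective is thus at most $F(S_0)+(1-v_0)s^{-2}\mathcal Q(y)$. Letting $\lambda'\to\infty$ after $K\to\infty$, we obtain
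$$s^2F(S)\le-(m-1)Z+o(Z).\tag{13}$$

For the lower bound, put $M=\Sigma^{-1/2}S\Sigma^{-1/2}$. For $T\ge1$, use the spectral calculus to split
$$S=S'+S'',\qquad S'=\Sigma^{1/2}(M-T)_+\Sigma^{1/2},\qquad S''=\Sigma^{1/2}\min(M,T)\Sigma^{1/2}.$$
Both parts are positive semidefinite, so $S'$ is the Gram matrix of an admissible sequence $y$. Let $U''=\|\min(M,T)-I\|_{\rm HS}$. The scalar inequality
$$\psi(x)\ge(1-1/T)(x-T)_++\frac{(\min(x,T)-1)^2}{2T}$$
gives $2\mathrm D(N(0,S)|R)\ge(1-1/T)s^{-2}y^\top Ly+U''^2/(2T)$.

Under covariance $S''$, the mean of $q^{(1)}$ is at least $-(1+U'')\|q^{(1)}\|_R$, by (5). The mean of $q^{(2)}$ is at least $-T\,\mathbb E_Rq^+$, since $S''\preceq T\Sigma$. Minimizing over $U''$ gives
$$F(S)\ge s^{-2}\Big(\mathcal Q(y)-\frac{y^\top Ly}T\Big)-\|q^{(1)}\|_R-\frac T2\|q^{(1)}\|_R^2-T\,\mathbb E_Rq^+ .$$

By (N4), we may let $T\to\infty$ so slowly that the last three terms are $o(\Omega^{2m})$. Since $y^\top Ly\le C\mathcal E$, comparison with (13) shows that $y$ satisfies the hypothesis of Lemma B.2.

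The case $t=0$ of that lemma gives $\operatorname{tr}S''=o(K)$. Hence $\sum_k|S''_{k,k+r}|=o(K)$. The general case of the lemma, together with $\max_k|\delta_k|\to0$, completes the proof. ∎

### B.5 Proof of Proposition 6.2

For $m=1$, the matrix $\Sigma^{-1}$ is tridiagonal, with off-diagonal entries $-1/(2\sinh\lambda h)$. By the Lagrange condition in the proof of Lemma 4.3, the precision of the bridge has the same off-diagonal entries. The bridge is therefore Markov.

Let $\hat\sigma_k$ be the fitted standard deviations, and let $e^{-x_k}$ be the correlation of $X_k$ and $X_{k+1}$. Comparing off-diagonal precisions gives
$$\sinh x_k=\frac{\sinh\lambda h}{\hat\sigma_k\hat\sigma_{k+1}} .$$
Thus $\mathbb E|x_k-\lambda h|\le Ch/\sqrt n$. Correlations multiply along a Gaussian Markov chain, so every correlation error is at most $\sum_k|x_k-\lambda h|$. This sum has expectation at most $C/\sqrt n$. ∎
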